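# Time and Sample Complexity of Shapelet-based Multiple-Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A shapelet-based classifier labels a bag of instances by a weighted vote of maximum similarities. For bags of size $r$ and margin $\rho$, few bags suffice for generalization, but the standard training procedures find only local optima. We determine how much computation is needed when the number of bags is polynomial. With statistical queries of tolerance $r^{-s}$, for any fixed $s\ge1$, the optimal number of queries is $r^{\Theta(1/\rho^2)}$. This holds both for one shapelet and for arbitrary combinations of shapelets, whatever classifier the learner outputs. Under a standard conjecture on local pseudorandom generators, the power $2$ is necessary for all algorithms.

With more data, the two classes separate. Up to logarithmic factors, we give an algorithm for one shapelet whose exponent decreases as $1/(\rho^2s^3)$, and we prove that the exponent for combinations remains at least $1/(\rho^2s^2)$. In particular, the overall statistical query complexity is $r^{\tilde O(\rho^{-1/2})}$ for one shapelet and $r^{\tilde\Omega(\rho^{-2/3})}$ for combinations. The same bounds hold for time-series classification.

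## 1 Introduction

In Multiple-Instance Learning (MIL), introduced by Dietterich et al. (1997), each example is a set of instances called a bag, and only bags carry labels. A *shapelet* $u$ scores a bag $B$ by its best match,
$$h_u(B)=\max_{x\in B}\langle u,x\rangle .$$
MI-SVM (Andrews et al., 2002) learns one shapelet. MILES (Chen et al., 2006) and many methods of Shapelet Learning (SL) for time series (e.g., Grabocka et al., 2014) combine several:
$$g(B)=\sum_{t=1}^T w_t h_{u_t}(B)-b. \tag{1}$$

Suehiro et al. (2020) studied (1) with the shapelets ranging over an entire unit ball. They proved a margin-based generalization bound and reduced training, through boosting, to difference-of-convex programs of polynomial size. Those programs are solved only locally.

Two questions remain. First, how much time does it take to learn (1) with a guarantee? Hardness of the training program would not settle this, because a learner may output a classifier of a different form. Second, is a combination of shapelets harder to learn than a single one?

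### 1.1 Our Contributions

We show that both answers depend on the number of bags. Our unconditional lower bounds are in the statistical query (SQ) model, where tolerance $r^{-s}$ corresponds to about $r^{2s}$ bags. Write the optimal number of queries as $r^{e}$. Our bounds on $e$ are as follows, with tildes hiding powers of $\log(1/\rho)$.

| Tolerance $r^{-s}$ | One shapelet | Any number of shapelets |
|---|---|---|
| Fixed $s\ge1$ | $\Theta(\rho^{-2})$ | $\Theta(\rho^{-2})$ |
| Growing $s$ | $\tilde O(\rho^{-2}s^{-3})$, up to $s\approx\rho^{-1/2}$ | $\tilde\Omega(\rho^{-2}s^{-2})$, up to $s\approx\rho^{-2/3}$ |

The first row settles the polynomial-sample regime. Adaptive search for shapelets cannot improve on a blind random search by more than a constant factor in the exponent. Theorem 5 gives a conditional counterpart for all algorithms.

The second row shows that bags beyond those needed for generalization reduce the training time of one shapelet. It also shows that combinations are strictly harder.

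### 1.2 Comparison to Related Work for MIL

Blum and Kalai (1998) reduce MIL to learning with noise when the instances are independent. Auer et al. (1998) relate dependent instances to DNF learning. Sabato and Tishby (2012) prove sample bounds polylogarithmic in $r$, and give a boosting algorithm that assumes an instance-level learner for one-sided errors. Goel and Klivans (2019) learn a large-margin halfspace from dependent bags by polynomial approximation. The endpoint $s=\rho^{-1/2}$ of our Theorem 2 is essentially that approach, with the Chebyshev construction of Klivans and Servedio (2008).

We know of no published lower bound with exponent $1/\rho^2$ for these classes, and of no published separation between their learning complexities.

### 1.3 Connection to Time–Sample Tradeoffs

Daniely et al. (2013) showed, under a complexity assumption, that extra data speeds up the learning of halfspaces over sparse vectors. Our conditional bound follows their reduction scheme and that of Daniely and Vardi (2021). Our SQ estimates use the average-correlation method of Feldman et al. (2017), applied to planted constraints as in Feldman et al. (2018).

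We also borrow the following ideas:

- Approximating a direction by the best of many Gaussian vectors is standard in near-neighbor search (Andoni et al., 2017).
- Localizing the data before fitting a simple model is used by Diakonikolas et al. (2025) and Alman et al. (2026).
- Encoding claimed partial sums in the candidates of a maximum inner product appears in Rubinstein (2018) and Abboud and Ron-Zewi (2024).
- Replacing an unverifiable quantity by its known mean is in the spirit of Feigenbaum and Fortnow (1993).

## 2 Preliminaries

Instances lie in the unit ball of $\mathbb R^\ell$. A bag is a nonempty set of at most $r$ instances, where $r\ge2$. In (1), $w$ is a probability vector, $\|u_t\|\le1$ and $|b|\le1$. Appending a constant coordinate removes the threshold $b$ and halves the margin, which gives the class of Suehiro et al. We write $\log$ for $\log_2$, and $c,C$ for positive absolute constants.

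For $0<\rho\le1$, let $\mathsf{Multi}(r,\rho)$ be the set of distributions of labeled bags $(B,y)$, with $y\in\{\pm1\}$, for which some $g$ of the form (1) satisfies $yg(B)\ge\rho$ almost surely. Let $\mathsf{Single}(r,\rho)$ be the subset for which one can take $T=1$.

An algorithm *learns* such a set if, on every distribution in it, with probability at least $2/3$ it outputs a classifier of error at most $1/10$. The classifier may have any form. Running time includes the time to evaluate it, and factors polynomial in $\ell$ are suppressed.

An *SQ algorithm with tolerance $\tau$* (Kearns, 1998) receives no sample. It adaptively chooses functions $\phi(B,y)\in[-1,1]$ and receives, for each, an arbitrary number within $\tau$ of $\mathbb E\phi$. Our lower bounds count only these queries.

The restriction to the linear kernel is for convenience. Our algorithms use only norms and inner products with Gaussian vectors, which for a general kernel can be sampled as a Gaussian process. The lower bounds extend to the kernel $e^{-\|x-x'\|^2/2}$ with margin $\rho/\sqrt e$. Indeed, instances can be padded to unit norm, and on the unit sphere $\langle u,\cdot\rangle$ agrees with a function of kernel norm $\sqrt e\|u\|$.

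## 3 Algorithms

Both of our learners draw a random dictionary $\mathcal F$ of functions from bags to $[-1,1]$. They add the constant function and all negations, and then run the following standard procedure.

> **Algorithm 1: Boosting over a dictionary**
>
> **Inputs:** dictionary $\mathcal F$, scale $A\ge1$, number of rounds $N$.
>
> **Initialize:** $p_1$ is uniform on $\mathcal F$, and $\eta=\sqrt{\ln|\mathcal F|/N}$.
>
> **For** $t=1,\dots,N$:
> 1. Set $F_t=A\sum_f p_t(f)f$.
> 2. For each $f$, obtain an estimate $\hat e_t(f)$ of $e_t(f)=\mathbb E[yf(B)\mathbf 1\{yF_t(B)<1\}]$. Use one query per $f$, or one fresh bag for all $f$.
> 3. Set $p_{t+1}(f)\propto p_t(f)\exp(\eta\hat e_t(f))$.
>
> **Return** $\mathrm{sign}(\sum_tF_t)$.

The first dictionary consists of Gaussian random shapelets, like the max-pooled features of Dempster et al. (2020). Its analysis is short, and it serves as the benchmark for our lower bounds.

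**Theorem 1.** *$\mathsf{Multi}(r,\rho)$ can be learned in time $r^{O(1/\rho^2)}$, either from $O(\rho^{-4}\log r)$ bags or from statistical queries of tolerance $\Omega(\rho)$.*

The second dictionary uses a random shapelet only as a coarse guess, with which it discards instances that are clearly irrelevant. The surviving scores in a negative bag lie in a short interval. A polynomial of low degree can then detect a single score above that interval.

**Theorem 2.** *Let $1\le s\le\rho^{-1/2}$ and $\lambda=\log(2/\rho)$. Then $\mathsf{Single}(r,\rho)$ can be learned in time*
$$r^{O\left(\lambda\left(s+\frac1{\rho^2s^3}\right)\right)},$$
*either from $r^{O(\lambda s)}$ bags or from statistical queries of tolerance $r^{-O(\lambda s)}$.*

The proofs are in Appendix A.

## 4 Lower Bounds for the Hypothesis Classes

### 4.1 Statistical Query Algorithms

**Theorem 3 (Main Theorem).** *Let $s\ge1$, $s\log(2s)\le c\rho^{-2/3}$ and $\log r\ge C\log^2(2s)$. Every SQ algorithm that learns $\mathsf{Multi}(r,\rho)$ with tolerance $r^{-s}$ makes at least*
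$$r^{\,c/(\rho^2s^2\log^3(2s))}$$
*queries.*

The idea is as follows. A shapelet stores a long secret string. A bag selects some of its bits and arranges them in rows, and the label says whether the row parities form a codeword. The code ensures that every correlation with the secret involves many selected bits at once.

Each instance proposes a vector $a$ of row sums whose parities form a codeword. If $t$ is the true vector of row sums, the instance scores
$$2\langle a,t\rangle-\|a\|^2=\|t\|^2-\|t-a\|^2 .$$
The left side is affine in the secret, which keeps the margin large. The right side detects a correct proposal, except for the nuisance term $\|t\|^2$. That term has the same mean in both classes, so a vote of many shapelets averages it out.

With one bit per row there is no nuisance term, and one shapelet suffices.

**Theorem 4.** *Let $s\ge1$, $\rho\le2^{-Cs}$ and $r\ge C$. Every SQ algorithm that learns $\mathsf{Single}(r,\rho)$ with tolerance $r^{-s}$ makes at least $r^{\,2^{-Cs}/\rho^2}$ queries.*

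Both theorems are proved in Appendix B. In both, the dimension $\ell$ is polynomial in $\log r$ and $1/\rho$.

Define the *cost* of an SQ algorithm as the larger of its number of queries and its inverse tolerance.

**Corollary 1.**

1. *Fix $s\ge1$. For all sufficiently small $\rho$ and all $r\ge C/\rho$, the optimal number of queries of tolerance $r^{-s}$ is $r^{\Theta(1/\rho^2)}$ for both classes.*
2. *For all sufficiently small $\rho$ and $\log r\ge C\log^2(1/\rho)$, the class $\mathsf{Single}(r,\rho)$ can be learned at cost $r^{O(\rho^{-1/2}\log(1/\rho))}$, whereas $\mathsf{Multi}(r,\rho)$ requires cost $r^{\Omega(\rho^{-2/3}/\log(1/\rho))}$.*

*Proof.* Part 1 combines Theorems 1 and 4. For part 2, take $s=\rho^{-1/2}$ in Theorem 2, and the largest admissible $s$ in Theorem 3. ∎

### 4.2 General Algorithms

The distributions above are built from parities, so Gaussian elimination, which is not an SQ algorithm, can learn them. To cover all algorithms, we use a different construction and the usual quantitative conjecture on the generator of Goldreich (2000). See Applebaum and Lovett (2016) and Kothari et al. (2017) for evidence.

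**Assumption 1.** *For all $a>1$ and $\eta>0$, there are a constant $w$ and maps $G_n:\{0,1\}^n\to\{0,1\}^{\lceil n^a\rceil}$ with the following properties. Each output bit depends on at most $w$ input bits. For all large $n$, no circuit of size $2^{n^{1-\eta}}$ distinguishes the output on a uniform seed from a uniform string with advantage at least $1/3$.*

**Theorem 5.** *Suppose that Assumption 1 holds, and fix $0<\eta\le1$ and an integer $A\ge1$. No algorithm learns $\mathsf{Single}(r,\rho)$, for all $r,\rho,\ell$, with either of the following resources:*

1. *$(\ell r/\rho)^A$ bags and time $r^{O(\rho^{-2+\eta})}$;*
2. *$(\ell\rho^{-1}\log r)^A$ bags and time $2^{O(\rho^{-A})}\,r^{O(\rho^{-2+\eta})}$.*

Thus, at the sample size of Theorem 1, the power $2$ cannot be lowered even at the price of a factor $2^{\mathrm{poly}(1/\rho)}$. The proof is in Appendix C.

## 5 SL by MIL

A time series of length $L$ defines the bag of its windows of a given length. We assume that every window has norm at most $1$. These bags are special because their instances overlap, but the overlap does not make learning easier.

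**Corollary 2.** *For $L\ge(2/\rho)^{C}$, Theorems 1–4 and Corollary 1 hold for time series, with $L$ in place of $r$ and with different absolute constants.*

*Proof.* The upper bounds apply because there are at most $L$ windows.

For the lower bounds, let $\alpha=\sqrt{15}/4$. Replace each instance $x$ by the block $(\alpha,x/4)$ followed by $\ell+1$ zeros, and concatenate the results in lexicographic order. Replace each shapelet $u$ by $(\alpha,u/4)$.

A window of length $\ell+1$ meets at most one block, so its norm is at most $1$. A window aligned with a block scores $(15+\langle u,x\rangle)/16\ge7/8$. In any other window the two entries $\alpha$ do not meet, so the score is at most $1/4+1/4+1/16<7/8$. Hence $h_u$ becomes $(15+h_u)/16$, and margins are divided by $16$.

Apply Theorems 3 and 4 with $r=\lfloor\sqrt L\rfloor$, margin $16\rho$ and tolerance $r^{-3s}\le L^{-s}$. The series has length at most $2r(\ell+1)\le L$, and we pad it with zeros. ∎

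## 6 Conclusion and Future Work

At any fixed polynomial precision, the SQ complexity of shapelet-based learning is $r^{\Theta(1/\rho^2)}$. In this regime, passing from one shapelet to arbitrary combinations changes the exponent by only a constant factor. With more data, one shapelet becomes provably easier than a combination.

Our bounds are not tight when $s$ grows polynomially in $1/\rho$. For combinations, the exponent of the optimal cost lies between $\tilde\Omega(\rho^{-2/3})$ and $O(\rho^{-2})$. For one shapelet, we do not know whether the tradeoff in Theorem 2 is optimal.

## A Proofs of Theorems 1 and 2

Write $\mathcal L(F)=\mathbb E(1-yF(B))_+$ for the hinge loss. It bounds the error of $\mathrm{sign}(F)$.

**Lemma 1.** *Suppose that some linear combination of $\mathcal F$ with coefficient $1$-norm at most $A$ has hinge loss at most $1/20$. Then Algorithm 1 reaches error at most $1/10$ in $N=O(A^2\log|\mathcal F|)$ rounds. It does so always with queries of tolerance $1/(100A)$, and with probability at least $0.9$ with fresh bags.*

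*Proof.* Let $F^*=A\sum_fp^*(f)f$ minimize $\mathcal L$ over these combinations, where $p^*$ is a probability vector. Convexity gives
$$\mathcal L(F_t)-\mathcal L(F^*)\le A\langle e_t,p^*-p_t\rangle .$$
The regret bound for exponential weights (Freund and Schapire, 1997) gives
$$\frac1N\sum_t\langle\hat e_t,p^*-p_t\rangle=O\big(\sqrt{\log|\mathcal F|/N}\big).$$
Choose $N$ so that the right side is at most $1/(200A)$. With queries, the excess loss of $N^{-1}\sum_tF_t$ is at most $1/200+2/100<1/20$. With fresh bags, the estimates are conditionally unbiased. The expected excess loss is then at most $1/200$, and Markov's inequality applies. ∎

Embed the instances in $\mathbb R^{\ell+1}$. Draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_M$ in that space, and put $v_j=\gamma_j/\mu$. Here $\mu\ge c\sqrt{\log M}$ is the expected maximum of $M$ independent standard normal variables.

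**Lemma 2.** *For every shapelet $u$ there is a random index $j(u)$ such that, for every instance $x$, the variable $\langle v_{j(u)}-u,x\rangle$ is centered and sub-Gaussian with variance proxy $1/\mu^2$.*

*Proof.* Use the extra coordinate to make $u$ a unit vector, and let $j(u)$ maximize $\langle\gamma_j,u\rangle$. Then $\gamma_{j(u)}=Zu+\gamma^\perp$, where $Z$ is a maximum of $M$ standard normal variables and $\gamma^\perp$ is an independent standard Gaussian on $u^\perp$.

The maximum is a $1$-Lipschitz function, so $Z-\mu$ has variance proxy $1$ by Gaussian concentration. Thus $\langle\gamma_{j(u)}-\mu u,x\rangle$ has variance proxy $\langle u,x\rangle^2+(\|x\|^2-\langle u,x\rangle^2)\le1$. ∎

**Proof of Theorem 1.** Let $f_j$ be $h_{v_j}$ clipped to $[-1,1]$, and put $\tilde g=\sum_tw_tf_{j(u_t)}-b$. For each bag, Lemma 2 and the sub-Gaussian maximal inequality give
$$\mathbb E|\tilde g(B)-g(B)|\le\sqrt{2\ln(2r)}/\mu .$$
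This is at most $\rho/200$ for some $M=r^{O(1/\rho^2)}$. Since $yg(B)\ge\rho$, we get $\mathbb E\mathcal L(\tilde g/\rho)\le1/200$. With probability at least $0.9$, Lemma 1 therefore applies with $A=2/\rho$. ∎

**Proof of Theorem 2.** Let the target be $h_u-b$. Put
$$\sigma=s^2\rho\le1,\qquad d=\lceil s\log(4r)\rceil,\qquad P=(9/\sigma)^{2d}=r^{O(\lambda s)}.$$
Choose a multiple $\beta\in[-1,1]$ of $\rho/2$ with $|\beta-b|\le\rho/2$. Negative bags then have $h_u\le\beta$, and positive bags have $h_u\ge\beta+\rho/2$.

*The polynomial.* With $T_d$ the Chebyshev polynomial, let
$$p(t)=T_d\big(1+(t-\beta)/\sigma\big)^2=\sum_{i=0}^{2d}p_it^i .$$
It is nonnegative, and at most $1$ on $[\beta-2\sigma,\beta]$. Since $T_d(1+\delta)\ge\frac12(1+\sqrt{2\delta})^d$ for $\delta\ge0$, every $t\ge\beta+\rho/2$ satisfies
$$p(t)\ge\tfrac14(1+1/s)^{2d}\ge3r .$$
The coefficient $1$-norms of $T_d$ and of its argument are at most $3^d$ and $3/\sigma$, respectively. Hence $\sum_i|p_i|\le P$.

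*Pruning.* Define
$$B_{j,\beta}=\{x\in B:\langle v_j,x\rangle\ge\beta-\sigma\},\qquad F(B)=\frac1r\sum_{x\in B_{j(u),\beta}}p(\langle u,x\rangle)-2 .$$
Suppose that $|\langle v_{j(u)}-u,x\rangle|\le\sigma$ for all $x\in B$. If $B$ is positive, its best instance survives, so $F(B)\ge1$. If $B$ is negative, all surviving scores lie in $[\beta-2\sigma,\beta]$, so $F(B)\le-1$.

By Lemma 2, the supposition fails with probability at most $2re^{-\sigma^2\mu^2/2}$. The loss on any bag is at most $P+3$. Thus $\mathbb E\mathcal L(F)\le10^{-3}$ for some $M$ with
$$\log M=O\big(\sigma^{-2}\log(rP)\big)=O\big(\lambda\rho^{-2}s^{-3}\log r\big).$$

*The dictionary.* Draw further independent standard Gaussian vectors $\zeta_{m,k}$, for $m\le M'$ and $k\le2d$. For all $j$ and $m$, all grid values $\beta$, and $0\le i\le2d$, include the function
$$f_{j,\beta,m,i}(B)=\frac1r\sum_{x\in B_{j,\beta}}\ \prod_{k=1}^i\|x\|\,\mathrm{sign}\langle\zeta_{m,k},x\rangle\ \in[-1,1].$$
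Consider the combination
$$\tilde F=\frac1{M'}\sum_{m,i}p_i\Big(\prod_{k=1}^i\sqrt{\pi/2}\,\langle\zeta_{m,k},u\rangle\Big)f_{j(u),\beta,m,i}-2 .$$
A standard Gaussian $\zeta$ satisfies
$$\sqrt{\pi/2}\,\|x\|\,\mathbb E\big[\langle\zeta,u\rangle\,\mathrm{sign}\langle\zeta,x\rangle\big]=\langle u,x\rangle .$$
So, given the $v_j$, the value $\tilde F(B)$ has mean $F(B)$. Its standard deviation is at most $P(\pi/2)^d/\sqrt{M'}$, which is at most $10^{-3}$ for some $M'=O(4^dP^2)$. The expected coefficient $1$-norm of $\tilde F$ is at most $P+2$.

By Markov's inequality, with probability at least $0.95$ Lemma 1 applies with $A=100(P+2)$. The dictionary has $O(MM'd/\rho)$ elements, which gives the stated resources. ∎

## B Proofs of Theorems 3 and 4

### B.1 A Hidden Codeword

**Lemma 3.** *Let $\tau\le1/2$, and let $D_0$ be a distribution whose label is uniform and independent of the bag. Let $D_\theta$ be a distribution with a random index $\theta$. Suppose that every query $\phi$ satisfies*
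$$\Pr_\theta\big[|\mathbb E_{D_\theta}\phi-\mathbb E_{D_0}\phi|>\tau\big]\le\beta .$$
*If an algorithm learns every $D_\theta$ with $Q$ queries of tolerance $\tau$, then $(Q+1)\beta\ge2/3$.*

*Proof.* Fix the learner's coins and answer every query according to $D_0$. This determines at most $Q$ queries and an output $f$. Regard $yf(B)$, which has mean zero under $D_0$, as one more query. Except with probability $(Q+1)\beta$ over $\theta$, all answers are valid for $D_\theta$, and $f$ has error at least $(1-\tau)/2>1/10$. ∎

Let $R$ be sufficiently large, and identify subsets of $[R]$ with vectors over $\mathbb F_2$. The binary entropy of $1/10$ is below $0.47$. By the Gilbert–Varshamov bound, there is a linear space $\mathcal I$ of subsets, of dimension at least $R/2$, whose nonempty members have size at least $R/10$. Put
$$\mathcal C_+=\Big\{a\in\{\pm1\}^R:\prod_{i\in I}a_i=1\text{ for all }I\in\mathcal I\Big\}.$$
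This code has at most $2^{R/2}$ words, so the Hamming balls of radius $R/10$ around them do not cover the cube. Hence some coset $\mathcal C_-$ has distance at least $R/10$ from $\mathcal C_+$.

Fix positive integers $k$ and $q$. There are $W=Rk$ *slots* $v\in[R]\times[k]$, arranged in $R$ rows. A *key* $\theta=(\theta_{v,j})\in\{\pm1\}^{W\times q}$ has $q$ bits per slot, and $n=Wq$ bits in total.

A *probe* $\omega=(j,e)\in[q]^W\times\{\pm1\}^W$ selects a position and a sign in each slot. A key and a probe determine the word $z$ with entries
$$z_v=e_v\theta_{v,j_v}.$$
Let $\pi(z)\in\{\pm1\}^R$ list its row products, and let $t(z)\in\mathbb Z^R$ list its row sums. Let $P_0$ be the uniform distribution on probes, and let $P_{\theta,y}$ be $P_0$ conditioned on $\pi(z)\in\mathcal C_y$.

**Lemma 4.** *Let $0<\varepsilon<1$, $q\ge160/\varepsilon^3$ and $\tau^2\ge2^{R+1}\varepsilon^{W/10}$. For each label $y$ and each function $\phi$ from probes to $[-1,1]$, a uniform key satisfies*
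$$\Pr_\theta\big[|\mathbb E_{P_{\theta,y}}\phi-\mathbb E_{P_0}\phi|>\tau\big]\le2e^{-\varepsilon^2n/160}.$$

*Proof.* The density of $P_{\theta,y}$ with respect to $P_0$ is $1+\Delta_\theta$, where
$$\Delta_\theta=\sum_{\emptyset\ne I\in\mathcal I}\pm\prod_{v\in I\times[k]}z_v, \tag{2}$$
and the signs depend only on $I$ and $y$. For two keys, let $\kappa_v=q^{-1}\sum_j\theta_{v,j}\theta'_{v,j}$. Averaging first over $e$ and then over $j$ gives
$$\mathbb E_{P_0}[\Delta_\theta\Delta_{\theta'}]=\sum_{\emptyset\ne I\in\mathcal I}\ \prod_{v\in I\times[k]}\kappa_v . \tag{3}$$
This is always at most $2^R$.

Call the pair of keys *close* if $\sum_v\kappa_v^2>\varepsilon^2W/10$. Each product in (3) has at least $W/10$ factors. For a pair that is not close, the AM–GM inequality therefore bounds (3) by $2^R\varepsilon^{W/10}\le\tau^2/2$.

A sum $S$ of $m$ independent uniform signs satisfies
$$\mathbb Ee^{S^2/(4m)}\le\sqrt2 . \tag{4}$$
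Hence, for each fixed $\theta$, a uniform $\theta'$ is close to it with probability at most $2^{W/2}e^{-\varepsilon^2n/40}\le e^{-\varepsilon^2n/80}$.

Let $\Theta$ be the set of keys with $\mathbb E_{P_0}[\Delta_\theta\phi]>\tau$, and suppose that it has density $\alpha>0$. By Cauchy–Schwarz,
$$\tau^2\le\mathbb E_{\theta,\theta'\in\Theta}\,\mathbb E_{P_0}[\Delta_\theta\Delta_{\theta'}]\le\frac{\tau^2}2+\frac{2^Re^{-\varepsilon^2n/80}}{\alpha}.$$
Thus $\alpha\le\varepsilon^{-W/10}e^{-\varepsilon^2n/80}\le e^{-\varepsilon^2n/160}$, where the last step uses $q\ge160/\varepsilon^3$. The same argument applies to $-\phi$. ∎

### B.2 Proof of Theorem 4

Take $k=1$, $R=\lfloor\log r\rfloor$ and $q=\lfloor(10\rho)^{-2}\rfloor$.

Given a probe, form a bag with one instance for each $a\in\mathcal C_+$. This instance has entry $a_ie_i/\sqrt R$ in coordinate $(i,j_i)$ for each $i$, and zeros elsewhere. The bag consists of at most $r$ unit vectors and depends only on the probe.

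The shapelet $u=\theta/\sqrt n$ gives instance $a$ the score $\langle a,z\rangle/(R\sqrt q)$. Under $P_{\theta,+}$ we have $z\in\mathcal C_+$, so $h_u=1/\sqrt q$. Under $P_{\theta,-}$, the word $z$ differs from every $a\in\mathcal C_+$ in at least $R/10$ places, so $h_u\le0.8/\sqrt q$. With a uniform label and threshold $0.9/\sqrt q$, the resulting distribution belongs to $\mathsf{Single}(r,\rho)$.

Put $\varepsilon=2^{-60s}$ and $\tau=r^{-s}$. Then
$$2^{R+1}\varepsilon^{R/10}\le2^{-4sR}\le\tau^2 .$$
Also $q\ge160/\varepsilon^3$ when $C$ is large enough. Lemma 4, applied to both labels, gives the hypothesis of Lemma 3 with $\beta=4e^{-\varepsilon^2n/160}$. Since $n=\Omega(\rho^{-2}\log r)$, the theorem follows. ∎

### B.3 Proof of Theorem 3

*Parameters.* Put $\tau=r^{-s}$ and
$$k=\lceil2^{12}s\log(2s)\rceil,\qquad R=\Big\lfloor\frac{\log r}{2\log(k+1)}\Big\rfloor,$$
$$q=\lfloor(240k^{3/2}\rho)^{-2}\rfloor,\qquad T=\lceil C_0k^3s\log r\rceil,$$
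where $C_0$ is an absolute constant fixed below. Note that $\log(k+1)\le14\log(2s)$. For suitable $c$ and $C$, the assumptions of the theorem make $R$ large enough for Appendix B.1 and give
$$q\ge1280,\qquad 2^R\ge20k^2,\qquad T\le\sqrt r,\qquad W\ge50s\log r . \tag{5}$$

*The bag of one probe.* Let
$$\mathcal S=\{t(z'):\ z'\in\{\pm1\}^W,\ \pi(z')\in\mathcal C_+,\ \|t(z')\|^2\le8W\}.$$
Then $|\mathcal S|\le(k+1)^R\le\sqrt r$. The density of $P_{\theta,+}$ is at most $2^R$, so (4) gives
$$\Pr_{P_{\theta,+}}\big[\|t(z)\|^2>8W\big]\le2^R\,2^{R/2}e^{-2R}\le2^{-R}. \tag{6}$$
In particular, $\mathcal S$ is nonempty.

Given a probe and $a\in\mathcal S$, define $\xi_a\in\mathbb R^n$ as follows. For each slot $v$ in row $i$, its entry in coordinate $(v,j_v)$ is $2a_ie_v$. All other entries are zero. Then
$$\langle\theta,\xi_a\rangle=2\langle a,t(z)\rangle,\qquad\|\xi_a\|=2\sqrt k\,\|a\|\le6k\sqrt R .$$
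Put $\Gamma=6k\sqrt{Rn}=6Rk^{3/2}\sqrt q$, and define
$$x_a=\frac1{\sqrt2}\Big(1-\frac{\|a\|^2}\Gamma,\ \frac{\xi_a}{6k\sqrt R}\Big),\qquad u_\theta=\frac1{\sqrt2}\Big(1,\ \frac\theta{\sqrt n}\Big).$$
These vectors have norm at most $1$, and the bag $B(\omega)=\{x_a:a\in\mathcal S\}$ depends only on the probe. Writing $t=t(z)$, we have $h_{u_\theta}(B(\omega))=\frac12(1+F/\Gamma)$, where
$$F=\max_{a\in\mathcal S}\big(2\langle a,t\rangle-\|a\|^2\big)=\|t\|^2-\mathrm{dist}(t,\mathcal S)^2 .$$
Since $\|t\|\le k\sqrt R$ and $\|a\|^2\le8kR$, we have $|F|\le14Rk^{3/2}\le\Gamma$. In particular, $h_{u_\theta}(B(\omega))\ge0$.

*The gap between the means.* Every term of (2) involves at least two rows. Each single row of $z$ is therefore uniform under either label, and $\mathbb E\|t\|^2=W$.

A row sum determines the row product, and two distinct row sums differ by at least $2$. Under $P_{\theta,-}$, the distance between $\mathcal C_-$ and $\mathcal C_+$ thus gives $\mathrm{dist}(t,\mathcal S)^2\ge0.4R$.

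Under $P_{\theta,+}$, we have $t\in\mathcal S$ outside the event in (6). The squared distance is always at most $4k^2R$, so its mean is at most $4k^2R2^{-R}\le0.2R$. Consequently,
$$\mathbb E_{P_{\theta,+}}F\ge W-0.2R,\qquad\mathbb E_{P_{\theta,-}}F\le W-0.4R . \tag{7}$$

*The vote.* Choose independent uniform keys $\theta_1,\dots,\theta_T$. To generate an example, draw a uniform label $y$ and then independent probes $\omega_m\sim P_{\theta_m,y}$. Place the bags $B(\omega_m)$ in $T$ orthogonal subspaces, and let $B$ be their union. It has at most $T\sqrt r\le r$ instances. Call this distribution $D'_\theta$. Define $D_0$ in the same way, with all probes drawn from $P_0$.

Let $u_m$ be $u_{\theta_m}$, placed in the $m$-th subspace. Instances from other subspaces score zero, so nonnegativity gives $h_{u_m}(B)=\frac12(1+F_m/\Gamma)$, where $F_m$ is the value of $F$ for the $m$-th key and probe. Set
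$$g(B)=\frac1T\sum_{m=1}^Th_{u_m}(B)-\frac12\Big(1+\frac{W-0.3R}{\Gamma}\Big).$$

Given $y$, the $F_m$ are independent and bounded in absolute value by $14Rk^{3/2}$. By Hoeffding's inequality, their average is within $R/20$ of its mean except with probability $2e^{-\Omega(T/k^3)}$. Fix $C_0$ so that this is at most $\tau/4$. Outside the exceptional event, (7) gives
$$yg(B)\ge\frac R{40\Gamma}=\frac1{240k^{3/2}\sqrt q}\ge\rho .$$
Let $D_\theta$ be $D'_\theta$ conditioned on $yg(B)\ge\rho$. Then $D_\theta\in\mathsf{Multi}(r,\rho)$, and the conditioning changes the mean of any query by at most $\tau/2$.

*The query bound.* Apply Lemma 4 with $\varepsilon=1/2$ and tolerance $\tau/(2T)$. This is permitted because (5) implies
$$W/10\ge5s\log r\ge R+1+2\log(2T/\tau).$$

Fix a query $\phi$ and a label $y$. Change the laws of the probes from $P_0$ to $P_{\theta_m,y}$, one at a time. At step $m$, averaging $\phi$ over the other probes gives a $[-1,1]$-valued function of $\omega_m$ that does not depend on $\theta_m$. By Lemma 4, this step changes the mean by more than $\tau/(2T)$ with probability at most $2e^{-n/640}$.

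A union bound over the $T$ steps and both labels, together with the effect of the conditioning, gives
$$\Pr_\theta\big[|\mathbb E_{D_\theta}\phi-\mathbb E_{D_0}\phi|>\tau\big]\le4Te^{-n/640}\le e^{-n/1280}.$$
The last inequality uses (5). By Lemma 3, learning requires $e^{\Omega(n)}$ queries. Finally,
$$n=Rkq=\Omega\Big(\frac{\log r}{\rho^2k^2\log(k+1)}\Big)=\Omega\Big(\frac{\log r}{\rho^2s^2\log^3(2s)}\Big). \qquad∎$$

## C Proof of Theorem 5

Apply Assumption 1 with output length $M=n^{3A}$ and with $\eta/(4A+4)$ in place of $\eta$. Let $w$ be the resulting locality. Constants below may depend on $w$.

*The bags.* For part 1 take $k=n$. For part 2 take $n=k^{A+1}$. Split the seed $\theta$ into $k$ blocks of $n/k$ bits. Fix a code $E:\{0,1\}^{n/k}\to\{\pm1\}^{d}$ with $d=O(n/k)$ and relative distance at least $1/10$, and put
$$u=\big(E(\theta_1),\dots,E(\theta_k)\big)/\sqrt{kd}.$$

For each output bit $i$, choose exactly $w$ blocks that contain all its inputs. The bag $B_i$ contains the zero vector, and one instance for each assignment to these blocks that makes the output equal to $1$. That instance carries the $w$ encoded blocks in their positions, divided by $\sqrt{wd}$, and is zero elsewhere. The bags do not depend on the seed.

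If output $i$ equals $1$, the true assignment gives $h_u(B_i)=w/\sqrt{wk}$. Otherwise, every listed assignment is wrong in some block, so $h_u(B_i)\le(w-1/5)/\sqrt{wk}$. Hence the uniform distribution on the bags $B_i$, labeled by the outputs of the generator, belongs to $\mathsf{Single}(r,\rho)$ with
$$r=2^{wn/k}+1,\qquad\rho=\frac1{10\sqrt{wk}},\qquad\ell=O(n).$$
Rounding the coordinates toward zero to $O(\log n)$ bits changes $\rho$ by only a constant factor.

*The distinguisher.* Given a string of $M$ bits, use it to label the bags. Run the supposed learner on uniform samples from these labeled bags, enforcing its sample and time limits. Accept if its output has error at most $1/10$ on the $M$ bags.

A generated string is accepted with probability at least $2/3$. In both parts of the theorem, the learner uses $O(n^{5A/2})\le M/2$ bags. For a uniform string, at least $M/2$ labels are therefore independent of its output, and Hoeffding's inequality shows that the acceptance probability is $o(1)$.

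In part 1 the distinguisher runs in time $\exp(O(n^{1-\eta/2}))$. In part 2 it runs in time
$$\exp\big(O(k^{A/2}+nk^{-\eta/2})\big)=\exp\big(O(n^{1-\eta/(2A+2)})\big).$$
After fixing its coins, we obtain circuits of size less than $2^{n^{1-\eta/(4A+4)}}$ and advantage greater than $1/3$ for infinitely many $n$. This contradicts Assumption 1. ∎
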